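\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\setenumerate[1]{label=(\roman*),leftmargin=*,itemsep=1pt}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\sd}{\mathit{SD}}
\newcommand{\dl}{\mathit{DL}}
\newcommand{\PS}{\mathit{PS}}
\newcommand{\OPS}{\mathit{OPS}}
\newcommand{\MPS}{\mathit{MPS}}
\newcommand{\RP}{\mathit{RP}}
\newcommand{\CL}{\mathit{CL}}

\title{Unanimous, envy-free and lexicographically strategyproof\\ random assignment with multi-unit demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study random assignment when $n\ge 2$ agents have strict preferences over $nc$ objects and each is to receive $c\ge 2$ of them. Aziz (2014) stated that the multi-unit-eating probabilistic serial rule is unanimous, envy-free with respect to stochastic dominance ($\sd$), and lexicographically strategyproof, hence weak $\sd$-strategyproof. He also showed that the rule is inefficient. We ask how much efficiency these three properties must cost. We first show that the incentive claims are incorrect: the rule is not lexicographically strategyproof for any $n,c\ge2$, and it is not weak $\sd$-strategyproof once there are nine or more objects. We then construct, for all $n,c\ge 2$, an anonymous, neutral and polynomial-time rule that does have the three properties. It can be chosen arbitrarily close, at every profile, to the $\sd$-efficient one-at-a-time probabilistic serial rule.
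\end{abstract}

\section{Introduction}

In the random assignment problem, agents rank indivisible objects, and a rule turns the rankings into a probability for each agent of receiving each object. We consider the version with multi-unit demands, in which every agent is to receive the same number $c$ of objects \citep{Koji09,Aziz14}. The distribution of shifts among workers and of submissions among reviewers are examples. Since only rankings are reported, allocations are compared by stochastic dominance ($\sd$), or by its completion, the downward lexicographic ($\dl$) order.

For $c=1$, the probabilistic serial rule ($\PS$) of \citet{BoMo01} is $\sd$-efficient, $\sd$ envy-free and weak $\sd$-strategyproof. It is even $\dl$-strategyproof, and remains so whenever no agent's demand exceeds the supply of any object \citep{ScVa15}. This condition fails for $c\ge 2$, and \citet{Koji09} showed that $\sd$-efficiency, $\sd$ envy-freeness and weak $\sd$-strategyproofness are then incompatible. Related impossibilities were obtained by \citet{SaSe14}, \citet{Aziz14} and \citet{AzKa17}.

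There are two natural ways to extend $\PS$ to multi-unit demands. Under \emph{one-at-a-time $\PS$} ($\OPS$), every agent eats his best available object. This rule is $\sd$-efficient and $\sd$ envy-free, and therefore manipulable. Under \emph{multi-unit-eating $\PS$} ($\MPS$), which goes back to \citet{ChKo10}, every agent eats his $c$ best available objects simultaneously. \citet[Theorem~3 and Proposition~2]{Aziz14} stated that $\MPS$ is $\sd$ envy-free, $\dl$-strategyproof and \emph{unanimous}, meaning that all agents receive their $c$ best objects whenever this is feasible. He also showed that $\MPS$ is not ex post efficient. He accordingly recommended $\OPS$ for efficiency and $\MPS$ for incentives.

This comparison raises a question that does not seem to have been asked: \emph{how far from $\OPS$ must a rule be in order to have the three properties attributed to $\MPS$?}

Any two of the properties are easy to obtain. Random priority ($\RP$) lacks only $\sd$ envy-freeness, $\OPS$ lacks only $\dl$-strategyproofness, and the uniform rule lacks only unanimity. Although unanimity looks mild, it is restrictive in combination with fairness and incentives. For single-unit demands, \citet{BaEh23} proved that it is incompatible with $\sd$ envy-freeness and $\sd$-strategyproofness, strengthening an impossibility of \citet{Nest17}.

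\paragraph{Contributions}
We assume throughout that $n,c\ge2$, that there are exactly $nc$ objects, and that preferences are strict.

We first show that $\MPS$ does not have the incentive properties attributed to it (Theorem~\ref{th:mps}). It is never $\dl$-strategyproof, and for large $n$ and $c$ an agent can almost double the probability of his first choice. With nine or more objects it is not even weak $\sd$-strategyproof. To our knowledge, this leaves no rule in the literature that is unanimous, $\sd$ envy-free and weak $\sd$-strategyproof for general $n$ and $c$. We also show that any such rule must, with positive probability, deny some agent his first choice at a profile where all first choices are different (Theorem~\ref{th:first}). Neither eating rule ever does this.

Our main result (Theorem~\ref{th:main}) is that unanimity, $\sd$ envy-freeness and $\dl$-strategyproofness are nevertheless compatible, and that their cost in efficiency can be made as small as desired. We define a polynomial-time \emph{claims rule} $\CL$ and prove that
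\[
(1-\eta)\,\OPS+\eta\,\CL
\]
satisfies all three properties exactly, for every $\eta\in(0,1]$. By Kojima's theorem the cost cannot be zero.

Several of our tools come from earlier work. We verify $\dl$-strategyproofness through upper invariance \citep{HHKKU14} and monotonicity under adjacent swaps, following \citet{Cho16} and \citet{MeSe21}. Mixing a manipulable rule with one that has better incentives is the idea behind the hybrid mechanisms of \citet{MeSe13}. The scores in $\CL$ resemble the strategyproof and envy-free linear mechanisms of \citet{ShPu23}. Mixing $\OPS$ with a rule that is not unanimous, however, destroys unanimity. The difficulty is to find a perturbation that vanishes wherever unanimity and incentives force an object to be assigned with certainty, without creating envy or new manipulations at nearby profiles.

\section{Preliminaries}

\paragraph{Random assignment problem}
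There is a set $N=\{1,\dots,n\}$ of agents and a set $O$ of $m=nc$ objects, where $n,c\ge 2$. A \emph{profile} $R$ consists of a strict ranking of $O$ for each agent, which we write as a list from best to worst. We denote the $k$th object on the list of agent $i$ by $o_i^k$, and put
\[
T_i^k=\{o_i^1,\dots,o_i^k\},\qquad T_i^0=\emptyset,\qquad T_i=T_i^c .
\]
A \emph{random assignment} is a nonnegative matrix $p=(p_i(o))$ with $\sum_i p_i(o)=1$ for every object $o$ and $\sum_o p_i(o)=c$ for every agent $i$. The row $p_i$ is the \emph{allocation} of $i$, and $p_i(o)$ is his \emph{share} of $o$. An assignment is \emph{discrete} if all its entries are $0$ or $1$. By the Birkhoff--von Neumann theorem, every random assignment is a lottery over discrete ones. A \emph{rule} maps profiles to random assignments. It is \emph{anonymous} if it commutes with renaming the agents, and \emph{neutral} if it commutes with renaming the objects.

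For $x,y\in\mathbb{R}^O$ we write $x\succsim_i^{\sd}y$ if $\sum_{o\in T_i^k}x(o)\ge\sum_{o\in T_i^k}y(o)$ for every $k$, and $x\succ_i^{\sd}y$ if moreover $x\neq y$. We write $x\succsim_i^{\dl}y$ if $x=y$, or if $x(o)>y(o)$ at the first object $o$ on the list of $i$ at which the vectors differ.

\paragraph{Envy-freeness}
An assignment $p$ is \emph{$\sd$ envy-free} if $p_i\succsim_i^{\sd}p_j$ for all agents $i$ and $j$. A rule has a property of assignments if all its outcomes do.

\paragraph{Economic efficiency}
An assignment $p$ is \emph{$\sd$-efficient} if no assignment $p'\ne p$ satisfies $p'_i\succsim_i^{\sd}p_i$ for all $i$. It is \emph{ex post efficient} if it is a lottery over $\sd$-efficient discrete assignments. A profile is \emph{perfect} if $T_1,\dots,T_n$ are pairwise disjoint, and \emph{imperfect} otherwise. A rule is \emph{unanimous} if at every perfect profile it gives each agent $i$ all of $T_i$.

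\paragraph{Strategyproofness}
Fix the reports of all agents other than $i$. Let $p_i$ be the allocation of $i$ when he reports truthfully, and $p'_i$ his allocation under some other report. A rule is \emph{$\sd$-strategyproof} if $p_i\succsim_i^{\sd}p'_i$ always holds, \emph{$\dl$-strategyproof} if $p_i\succsim_i^{\dl}p'_i$ always holds, and \emph{weak $\sd$-strategyproof} if $p'_i\succ_i^{\sd}p_i$ never holds. Each of these properties implies the next.

\paragraph{Eating rules}
An object is \emph{available} until one unit of it has been eaten, and \emph{exhausted} from then on. In $\OPS$, each agent eats his best available object at unit speed. In $\MPS$, each agent eats each of his $c$ best available objects at unit speed, or all available objects if fewer than $c$ remain. Under both rules, an agent's share of an object is the amount of it that he eats. Both rules are anonymous, neutral, unanimous, $\sd$ envy-free and computable in polynomial time, and $\OPS$ is $\sd$-efficient \citep{Koji09,Aziz14}.

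\section{Manipulability and an impossibility}

The proof of Proposition~2 in \citet{Aziz14} asserts that when an agent postpones eating an object, his shares of better objects stay the same. This is true of $\OPS$, where the better objects have already been exhausted. Under $\MPS$ he may still be eating them. By leaving a contested object to a rival, he keeps the rival occupied and away from the better objects.

\begin{theorem}\label{th:mps}
Let $n,c\ge 2$.
\begin{enumerate}
\item Let $k=\min\{n,c\}$. There is a profile at which an agent can raise his $\MPS$ share of his first choice from $(k+1)/(2k)$ to $1$ by misreporting. Hence $\MPS$ is not $\dl$-strategyproof.
\item If $(n,c)\notin\{(2,2),(2,3),(2,4),(3,2)\}$, and in particular if $m\ge 9$, then $\MPS$ is not weak $\sd$-strategyproof.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Partition $O$ into sets $S_1,\dots,S_n$ of size $c$. Choose $a\in S_1$, and $b_j\in S_j$ for $j=2,\dots,k$. Each agent $j\ge2$ lists $S_j$ first and then $a$. Agent $1$ lists $a,b_2,\dots,b_k$ and then the rest of $S_1$. The objects $b_j$ are exhausted at time $1/2$. Agents $2,\dots,k$ then join agent $1$ on $a$, while no other object has two eaters. So agent $1$ obtains $1/2+1/(2k)$ of $a$. If he lists $S_1$ first, the profile is perfect and he obtains all of $a$.

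(ii) We give three instances and then enlarge them. In each instance we display an initial segment of every list, and a misreport $1'$ of agent $1$. We follow the truthful run until all objects that agent $1$ prefers to $z$ are exhausted, and the manipulated run until it ends at time $1$. No agent goes beyond his displayed segment in these periods. The tables give the \emph{cumulative} shares of agent $1$ along his true list.

\medskip\noindent\emph{Four agents and $c=2$.}
\begin{align*}
1&: a,b,d,e,z & 2&: b,d,x,z,y & 4&: d,v,x,z\\
1'&: a,d,b,z & 3&: d,e,y,a
\end{align*}
In the truthful run, the first objects to be exhausted are $d,b,e,x,a$, at times $\frac13,\frac12,\frac34,\frac56,\frac78$. In the manipulated run, $d,b,x$ are exhausted at times $\frac14,\frac58,\frac34$, and all other objects at time $1$.
\[
\begin{array}{l|ccccc}
 & a&b&d&e&z\\\hline
\text{truthful} & 7/8&11/8&11/8&13/8&\le 2\\
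\text{misreport} & 1&11/8&13/8&13/8&2
\end{array}
\]

\noindent\emph{Three agents and $c=3$.}
\begin{align*}
1&: a_1,a_2,b,d,e,z,y & 2&: b,d,v,z,y\\
1'&: a_1,a_2,d,b,z & 3&: d,e,x,y,a_1,a_2
\end{align*}
In the truthful run, $b$ and $d$ are exhausted at time $\frac12$, followed by $e,a_1,a_2$ at times $\frac34,\frac78,\frac{15}{16}$. In the manipulated run, $d$ and $b$ are exhausted at times $\frac13$ and $\frac23$, and all other objects at time $1$.
\[
\begin{array}{l|cccccc}
 & a_1&a_2&b&d&e&z\\\hline
\text{truthful} & 7/8&29/16&37/16&37/16&41/16&\le 3\\
\text{misreport} & 1&2&7/3&8/3&8/3&3
\end{array}
\]

\noindent\emph{Two agents and $c=5$.}
\begin{align*}
1&: a_1,a_2,a_3,a_4,d,z,b_1,b_2,b_3 & 2&: b_1,b_2,b_3,b_4,d,a_1,a_2,a_3,a_4\\
1'&: a_1,a_2,a_3,a_4,z
\end{align*}
In the truthful run, $d$ is exhausted at time $\frac12$, then $a_1$ at time $\frac34$, then $a_2,b_1$ at time $\frac78$, and then $a_3,a_4,b_2,b_3$ at time $\frac{15}{16}$. The misreport makes the profile perfect.
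\[
\begin{array}{l|cccccc}
 & a_1&a_2&a_3&a_4&d&z\\\hline
\text{truthful} & 3/4&13/8&41/16&7/2&4&\le 5\\
\text{misreport} & 1&2&3&4&4&5
\end{array}
\]

In each table the second row is at least the first, is larger in the first column, and reaches $c$ at $z$. So agent $1$ strictly $\sd$-prefers the outcome of the misreport.

Now take one of these instances, with parameters $(n_0,c_0)$, and let $n\ge n_0$ and $c\ge c_0$. Put $c-c_0$ new private objects at the top of the list of each original agent, using the same ones for $1$ and $1'$. Let each new agent list $c$ new private objects first. Complete all lists arbitrarily. In the periods considered above, a private object is eaten only by its owner and is not exhausted before time $1$. The original objects are therefore eaten exactly as before. Under the misreport, agent $1$ also receives all his private objects in full, so the strict dominance persists. This covers all pairs $(n,c)$ except the four listed.
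\end{proof}

Both eating rules give every agent all of his first choice when the first choices are distinct. A replacement for $\MPS$ has to give up this feature.

\begin{theorem}\label{th:first}
Let $n,c\ge2$. No unanimous, $\sd$ envy-free and weak $\sd$-strategyproof rule gives every agent all of his first choice whenever the first choices are distinct.
\end{theorem}

\begin{proof}
Suppose there is such a rule. Take disjoint sets $A$ and $B$ of $c-1$ objects each, and two further objects $d$ and $e$. Let $T_3,\dots,T_n$ partition the remaining objects, and consider lists that begin as follows.
\begin{align*}
1&: A,d,e,B & 2&: B,d,e,A\\
1'&: d,A,e,B & 2'&: d,B,e,A
\end{align*}
At $(1',2)$ the first choices are distinct, so agent $2$ receives none of $d$. By listing $B\cup\{e\}$ first, he would make the profile perfect and receive that set. He strictly $\sd$-prefers it to every other allocation that contains none of $d$. Hence he receives $B\cup\{e\}$ at $(1',2)$.

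By envy-freeness, agent $1$ also receives $c$ units of $A\cup B\cup\{d,e\}$ at $(1',2)$, so he receives $A\cup\{d\}$. These are the $c$ best objects of list $1$. Weak $\sd$-strategyproofness therefore gives him $A\cup\{d\}$ at $(1,2)$. The symmetric argument with $(1,2')$ gives agent $2$ the set $B\cup\{d\}$ at $(1,2)$. Thus $d$ is assigned twice, a contradiction.
\end{proof}

\section{The claims rule}

In the claims rule, every agent claims an amount of each object. All claims are granted, and what remains of each object is divided equally. Roughly speaking, the agents go down their lists together and claim almost all of each object until the first conflict occurs. After that they make only small claims, which reward a truthful ordering.

The \emph{depth} $\kappa$ of a profile is the largest $k\in\{0,\dots,c\}$ such that $T_1^k,\dots,T_n^k$ are pairwise disjoint. A profile is perfect if and only if $\kappa=c$. Agent $i$ \emph{holds} the objects in $T_i^\kappa$. For $0\le k\le\kappa$, let
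\[
O_k=O\setminus(T_1^k\cup\dots\cup T_n^k).
\]
The set $O_\kappa$ of objects that nobody holds is the \emph{pool}. The \emph{level} of an object is the largest $k\le\kappa$ for which it belongs to $O_k$. Thus a held object $o_i^k$ has level $k-1$, and a pool object has level $\kappa$.

If the sets $T_j$ with $j\ne i$ are pairwise disjoint, let $q_i$ be the largest $q\le c$ such that $T_i^q$ meets none of them. Otherwise let $q_i=0$. The objects in $T_i^{q_i}$ are \emph{secure} for $i$. An agent with secure objects could obtain all of them by making the profile perfect. So every unanimous and $\dl$-strategyproof rule must give them to him in full. The following facts are immediate from the definitions.

\begin{observation}\label{ob:secure}
For every agent $h$ we have $q_h\le\kappa$. If $q_h\ge1$ and $j\ne h$, then $T_j$ is disjoint from $T_h^{q_h}$ and from every $T_{j'}$ with $j'\notin\{j,h\}$. In that case $T_j\setminus T_j^k\subseteq O_k$ for every $k\le q_h$.
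\end{observation}

We use the constants
\[
M=3m^2,\qquad \varepsilon=\frac1{24m^4},\qquad \delta_k=\varepsilon^{\,c-k}\quad(0\le k\le c-1).
\]
Note that $\delta_{k-1}=\varepsilon\delta_k$, that $\delta_k\le\varepsilon$, and that $\delta_0+\dots+\delta_k\le2\delta_k$. For $1\le k\le c-1$ put
\[
\gamma_k=M\delta_{k-1}-(c+1-k)(\delta_0+\dots+\delta_{k-1}),\qquad \Gamma_k=\gamma_1+\dots+\gamma_k,
\]
and let $\Gamma_0=0$. Since $0<\gamma_k\le M\delta_{k-1}$, the numbers $\Gamma_k$ increase with $k$ and satisfy
\begin{equation}\label{eq:Gamma}
\Gamma_k\le 2M\varepsilon\delta_k=\frac{\delta_k}{4m^2}.
\end{equation}

At a perfect profile, $\CL$ gives each agent $i$ the set $T_i$. At an imperfect profile, the \emph{claim} $w_i(o)$ of agent $i$ on object $o$ is the sum of the following amounts.
\begin{enumerate}
\item \emph{Scores.} There is one stage for each $k=0,\dots,\kappa$. Let $d_k=c-k$ for $k<\kappa$, and let $d_\kappa=|O_\kappa|=n(c-\kappa)$. At stage $k$, agent $i$ claims $(d_k+1-r)\delta_k$ of his $r$th best object in $O_k$, for $r=1,\dots,d_k$.
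\item \emph{Holdings.} He claims $1-M\delta_{k-1}$ of $o_i^k$, for $k=1,\dots,\kappa$.
\item \emph{Top-ups.} He claims $\gamma_k$ of $o_i^k$, for $k=1,\dots,q_i$.
\item \emph{Compensation.} He claims $\sum_{h\ne i}\Gamma_{q_h}$ of $o_i^c$.
\end{enumerate}
The outcome of $\CL$ is
\begin{equation}\label{eq:rule}
p_i(o)=w_i(o)+\frac1n\Bigl(1-\sum_{j\in N}w_j(o)\Bigr).
\end{equation}
An agent's share of an object is strictly increasing in his own claim on it, and decreasing in the claims of the others.

The top-ups complete the secure objects. The compensation removes the envy that this would cause. It is placed in position $c$ because its size depends on the whole of $T_i$, and an agent must not be able to influence a share through the later part of his list. This creates a temptation to move an object down into position $c$. The rapidly growing weights $\delta_k$ ensure that the loss in scores outweighs the gain.

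\begin{example}
Let $n=c=2$, let agent $1$ report $d,a,e,b$, and let agent $2$ report $b,d,e,a$. This is the profile $(1',2)$ from the proof of Theorem~\ref{th:first}. The depth is $1$, the pool is $\{a,e\}$, and $(q_1,q_2)=(0,1)$. With $\gamma_1=(M-2)\delta_0$, the claims are
\[
\begin{array}{c|cccc}
 & a&b&d&e\\\hline
w_1 & \delta_0+2\delta_1+\gamma_1 & 0 & 1-\gamma_1 & \delta_1\\
w_2 & \delta_1 & 1 & \delta_0 & 2\delta_1
\end{array}
\]
Agent $2$ receives all of $b$ and a little of $d$. His share of $d$ is what deters him from making the profile perfect.
\end{example}

We first check that the rule is well defined.

\begin{lemma}\label{le:feasible}
Consider an imperfect profile.
\begin{enumerate}
\item If $o$ is secure for $i$, then $w_i(o)=1$ and $w_j(o)=0$ for all $j\ne i$.
\item If $o$ has level $\lambda$ and is secure for nobody, then every agent receives at least $\delta_\lambda$ of $o$. If $o$ is in the pool, the claims on it sum to at most $M\varepsilon$.
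\item The matrix $p$ in \eqref{eq:rule} is a random assignment.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $o=o_i^k$ with $k\le q_i$. This object lies in $O_s$ exactly for $s<k$, and these stages have $d_s=c-s$. For agent $i$ it has rank $k-s$ in $O_s$, so his score on it at stage $s$ is $(c+1-k)\delta_s$. By the definition of $\gamma_k$, his scores, holding and top-up on $o$ sum to $1$. His compensation lies elsewhere, because $k\le\kappa<c$.

Now let $j\ne i$. By Observation~\ref{ob:secure}, his scores at a stage $s<k$ lie on $T_j\setminus T_j^s$. His holdings, top-ups and compensation also lie in $T_j$. Since $o\notin T_j$, we get $w_j(o)=0$.

(ii) The scores on $o$ sum to at most $nm(\delta_0+\dots+\delta_\lambda)\le2m^2\delta_\lambda$. Suppose a positive term $\Gamma_{q_h}$ of the compensation of an agent $j\neq h$ lies on $o$. Then $o=o_j^c\in O_{q_h}$ by Observation~\ref{ob:secure}, so $q_h\le\lambda$. There are at most $n^2$ such terms, and by \eqref{eq:Gamma} they sum to at most $\delta_\lambda$. There is no top-up on $o$.

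If $o$ is held, the claims on it therefore sum to at most $1-(m^2-1)\delta_\lambda$. If $o$ is in the pool, they sum to at most $(2m^2+1)\delta_\lambda\le M\varepsilon$. In both cases at least $n\delta_\lambda$ is left to be divided equally.

(iii) The entries of $p$ are nonnegative by (i) and (ii), and each column sums to $1$. All agents have the same total of scores and holdings. The top-ups and compensation of every agent total $\sum_{h\in N}\Gamma_{q_h}$. So all rows have the same sum, which must be $m/n=c$.
\end{proof}

At any profile, perfect or not, an agent receives at least $1-M\varepsilon$ of an object that he holds. He therefore receives at most $M\varepsilon$ of an object that another agent holds. His share of a pool object is within $M\varepsilon$ of $1/n$. As $M\varepsilon=1/(8m^2)$, these three ranges are disjoint.

\begin{observation}\label{ob:order}
Under $\CL$, an agent's share of an object that he holds exceeds his share of a pool object, which in turn exceeds his share of an object held by another agent. This remains true if the shares are taken at different profiles.
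\end{observation}

For $\eta\in(0,1]$, let $\CL_\eta=(1-\eta)\OPS+\eta\,\CL$. We can now state the main result, whose proof occupies the rest of the section.

\begin{theorem}\label{th:main}
For all $n,c\ge2$ and all $\eta\in(0,1]$, the rule $\CL_\eta$ is anonymous, neutral, $\sd$ envy-free, $\dl$-strategyproof and unanimous. At every profile, each of its entries is within $\eta$ of the corresponding entry of $\OPS$, and is at least $1-\eta$ times that entry. For rational $\eta$ it is computable in polynomial time.
\end{theorem}

The running time is clear: the sets $O_k$ and the numbers $q_i$ can be read off the lists, and every claim is an integer multiple of $\varepsilon^c$ in $[0,1]$, and so has $O(c\log m)$ bits.

\subsection{Fairness}

The definition of $\CL$ does not refer to the names of agents or objects, so $\CL_\eta$ is anonymous and neutral.

\begin{proposition}
$\CL_\eta$ is $\sd$ envy-free.
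\end{proposition}

\begin{proof}
Since $\sd$ envy-freeness is preserved by convex combinations, it suffices to consider $\CL$. There is nothing to prove at a perfect profile. At an imperfect profile we have $p_i-p_j=w_i-w_j$. We split the claims into parts, and show that within each part agent $i$ weakly $\sd$-prefers his own claims to those of any other agent $j$.

The scores of stage $k$ form one part. Both agents place the same nonnegative numbers on distinct objects of $O_k$, and $i$ places them in decreasing order on his best objects of $O_k$. So he weakly $\sd$-prefers his own claims. The holdings form another part. The same argument applies with $O$ in place of $O_k$, because $1-M\delta_{k-1}$ is positive and decreasing in $k$.

Finally, for each agent $h$ with $q_h\ge1$, one part consists of the top-ups of $h$ and the term $\Gamma_{q_h}$ in the compensation of every other agent. Each agent claims a total of $\Gamma_{q_h}$ in this part. If $i=h$, his claims lie in $T_i^{q_i}$, and by Observation~\ref{ob:secure} the claim of $j$ lies outside this set. If $i\neq h$, his claim lies in $T_i$, and by the same observation the claims of $j$ lie outside $T_i$. In both cases $i$ prefers every object that he claims in this part to every object that $j$ claims in it.
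\end{proof}

\subsection{Strategyproofness}

In this subsection $R$ and $R'$ are profiles that differ only in the list of agent $i$. Primed symbols refer to $R'$. We begin with upper invariance, the property that fails for $\MPS$.

\begin{lemma}\label{le:invariance}
Suppose the two lists of agent $i$ agree in their first $\ell$ positions. Then his share of $o=o_i^\ell$ is the same at $R$ and $R'$, under both $\OPS$ and $\CL$.
\end{lemma}

\begin{proof}
The two runs of $\OPS$ coincide until all of $T_i^\ell$ is exhausted, which proves the statement for $\OPS$.

Consider $\CL$. Whether $o$ is secure for $i$ does not depend on his list after position $\ell$. If it is secure for him, he receives all of it at both profiles, so assume that it is not. If one of the profiles is perfect, it follows that $\ell>c$, and then both are perfect and have the same outcome. We may thus assume that both are imperfect. We show that all claims on $o$ are the same at the two profiles.

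The sets $T_j^k$ with $k\le\ell$ are common to $R$ and $R'$. If $\kappa<\ell$, then $\kappa'=\kappa$, and all the sets $O_k$ and numbers $d_k$ are common. Otherwise $\kappa,\kappa'\ge\ell$. Then $i$ holds $o$ at level $\ell-1$ at both profiles, and $O_k$ and $d_k$ are common for $k\le\ell-1$. In either case the scores and holdings on $o$ agree.

Top-ups and compensation depend only on the first $c$ positions of the lists, so they agree if $\ell\ge c$. Let $\ell<c$. As $o$ is among the $c$ best objects of $i$, it is not secure for any other agent, and so it carries no top-up. It also carries no compensation of $i$. Suppose that $o=o_j^c$ for some $j\ne i$. Then $T_i$ meets $T_j$, so $q_h=0$ for all $h\notin\{i,j\}$, and the compensation of $j$ at $R$ is $\Gamma_{q_i}$. For the same reason it is $\Gamma_{q'_i}$ at $R'$. Since $o$ is not secure for $i$, we have $q_i<\ell$, and hence $q'_i=q_i$.
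\end{proof}

In the next two lemmas, $R'$ is obtained from $R$ by exchanging the adjacent objects $a=o_i^\ell$ and $b=o_i^{\ell+1}$ on the list of agent $i$. The first lemma is a standard comparison of eating runs \citep[cf.][]{BoMo01,ScVa15}.

\begin{lemma}\label{le:ops}
Under $\OPS$, agent $i$ receives no more of $a$ at $R'$ than at $R$.
\end{lemma}

\begin{proof}
Let $\tau(o)$ and $\tau'(o)$ be the times at which $o$ is exhausted in the two runs. The runs coincide until the time $t$ at which all of $T_i^{\ell-1}$ is exhausted, where $t=0$ if $\ell=1$. If $\tau(a)\le t$, both shares are zero. Otherwise $i$ receives $\tau(a)-t$ of $a$ at $R$, and at most $\tau'(a)-t$ at $R'$. So we may assume $\tau'(a)>\tau(a)>t$.

We show by induction on the order of exhaustion that $\tau'(o)\le\tau(o)$ whenever $\tau(o)<\tau(a)$. Suppose that agent $j$ eats $o$ at a time $s<\tau(o)$ in the first run. If $j=i$, then $s<t$, and he does the same in the second run. If $j\ne i$, all objects that he prefers to $o$ are exhausted by time $s$ in the first run, and by induction also in the second. So he eats $o$ at time $s$ in the second run, unless $o$ is already exhausted. It follows that $\tau'(o)\le\tau(o)$.

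Consequently, whenever an agent $j\ne i$ eats $a$ in the first run, he also does so in the second. The other agents thus receive at least as much of $a$ at $R'$ as at $R$.
\end{proof}

The weakness of $\OPS$ is that a swap may leave the share of $a$ unchanged and yet improve the rest of the allocation. We show that $\CL$ penalizes every such swap. The link between the two rules is that, in $\OPS$, each agent $j$ eats $o_j^k$ alone during $[k-1,k)$ for $k=1,\dots,\kappa$. This gives the following fact.

\begin{observation}\label{ob:ops}
The outcome of $\OPS$ is determined by the sets that the agents hold and by their rankings of the pool.
\end{observation}

\begin{lemma}\label{le:swap}
Either agent $i$ receives strictly less of $a$ under $\CL$ at $R'$ than at $R$, or each of $\CL$ and $\OPS$ returns the same assignment at $R'$ as at $R$.
\end{lemma}

\begin{proof}
Let $p$ and $p'$ be the outcomes of $\CL$. Among all the sets $T_j^k$, the swap changes only $T_i^\ell$. If both profiles are perfect, then $T_i$ is the complement of $\bigcup_{j\ne i}T_j$ at both, and the second alternative holds. So assume that at least one of them is imperfect.

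\medskip\noindent\emph{Case 1: $\kappa\ge\ell$.}
Agent $i$ holds $a$ at $R$. If he does not hold it at $R'$, then $p'_i(a)<p_i(a)$ by Observation~\ref{ob:order}. Otherwise $\kappa'\ge\ell+1$, which implies $\kappa=\kappa'<c$. The held sets and the rankings of the pool are then unchanged, and so is the outcome of $\OPS$.

Suppose that $a$ is not secure at $R'$. Its level at $R'$ is $\ell$, so Lemma~\ref{le:feasible}(ii), applied to another agent, gives
\[
p'_i(a)\le1-\delta_\ell<1-M\delta_{\ell-1}\le p_i(a).
\]

Suppose that $a$ is secure at $R'$. Then $q_i=q'_i\ge\ell+1$. Both $a$ and $b$ are secure for $i$ at both profiles, so the claims on them are unchanged. Since $\ell+1<c$, the sets $T_j$, the objects $o_j^c$ and the numbers $q_j$ are unchanged. Hence so are the holdings, top-ups and compensation on all other objects. The scores on those objects are clearly unchanged at the stages $k\ne\ell$. At stage $\ell$, each agent $j\neq i$ scores exactly $T_j\setminus T_j^\ell$ at both profiles, by Observation~\ref{ob:secure}. For agent $i$, the only difference at this stage is that his best object is $a$ in place of $b$. Thus $p'=p$.

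\medskip\noindent\emph{Case 2: $\kappa<\ell$ and $\ell>c$.}
The first $c$ positions of all lists are unchanged. So are the depth, the sets $O_k$, and all claims other than the scores of $i$ on $a$ and $b$. If at some stage $k$ both $a$ and $b$ lie in $O_k$, and $a$ is among the $d_k$ best objects of $i$ in $O_k$ at $R$, then his claim on $a$ falls and $p'_i(a)<p_i(a)$.

If there is no such stage, no claim changes and $p'=p$. Moreover, since $d_\kappa=|O_\kappa|$, the objects $a$ and $b$ are then not both in the pool. The rankings of the pool are unchanged, and by Observation~\ref{ob:ops} so is the outcome of $\OPS$.

\medskip\noindent\emph{Case 3: $\kappa<\ell\le c$.}
We show that $p'_i(a)<p_i(a)$. The profile $R$ is imperfect. At $R$ the object $a$ lies in $T_i$ but is not held by $i$, so it is secure for nobody. Hence $p_i(a)>0$ by Lemma~\ref{le:feasible}(ii).

Since only $T_i^\ell$ changes, either $\kappa'=\kappa$, or $\kappa=\ell-1$ and $\kappa'=\ell$. In the latter event, the overlap among the sets $T_j^\ell$ at $R$ was caused by $a$, so another agent holds $a$ at $R'$. In neither event does $i$ hold $a$ at $R'$.

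Two situations can now be settled. If $a$ is secure for some agent at $R'$, which includes the case that $R'$ is perfect, then $p'_i(a)=0<p_i(a)$. If $\kappa'>\kappa$ and $a$ is in the pool at $R$, then $p'_i(a)<p_i(a)$ by Observation~\ref{ob:order}.

In the remaining situation, both profiles are imperfect and $a$ carries no top-up at either. Moreover, $\kappa'=\kappa$ or $a$ has level less than $\kappa$ at $R$. It follows that $a$ has the same level $\lambda$ at both profiles, and that $O_k$ and $d_k$ are unchanged for $k\le\lambda$. So any holding on $a$ is unchanged, as are the other agents' scores on $a$. The score of $i$ on $a$ does not rise at any stage.

The other agents' compensation on $a$ does not fall. Indeed, let $a=o_j^c$ with $j\ne i$. At $R$ the sets $T_i$ and $T_j$ meet, so the compensation of $j$ is $\Gamma_{q_i}$. At $R'$ it is at least $\Gamma_{q'_i}$, and $q'_i\ge q_i$ because $q_i\le\kappa<\ell$. By \eqref{eq:rule}, it now suffices to show that $w'_i(a)<w_i(a)$.

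Since $O_0=O$ and $\ell\le c\le d_0$, the score of $i$ on $a$ at stage $0$ falls by $\delta_0$. This finishes the proof unless $i$ has a positive compensation on $a$ at $R'$. In that event $\ell+1=c$, so $T_i$ and the numbers $q_h$ with $h\ne i$ are unchanged. Let $q=\max_{h\ne i}q_h$. Then $1\le q\le\kappa<\ell$, and Observation~\ref{ob:secure} gives
\[
a,b\in T_i\setminus T_i^q\subseteq O_q .
\]
In particular $q\le\lambda$. At $R$, the object $a$ has rank $\ell-q\le d_q$ for $i$ in $O_q$, so the swap lowers his score on $a$ at stage $q$ by $\delta_q$. His compensation is at most $n\Gamma_q$, which is less than $\delta_q$ by \eqref{eq:Gamma}. Hence $w'_i(a)<w_i(a)$.
\end{proof}

\begin{proposition}
$\CL_\eta$ is $\dl$-strategyproof, and hence weak $\sd$-strategyproof.
\end{proposition}

\begin{proof}
Since $\eta>0$, Lemmas~\ref{le:ops} and~\ref{le:swap} imply the following for $\CL_\eta$. When an agent moves an object up by one position, either his share of it strictly increases or his allocation does not change.

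Take any untruthful list of agent $i$. Let $\ell$ be the first position in which it differs from his true list, and let $a$ be his true $\ell$th object. Move $a$ up to position $\ell$, one step at a time. By Lemma~\ref{le:invariance}, no step changes his shares of his $\ell-1$ best objects. Each step either increases his share of $a$ or leaves his allocation unchanged. So each step is a weak improvement in his true $\dl$ order. The new list agrees with the true one in its first $\ell$ positions. Repeating the procedure leads to the true list through a sequence of weak improvements.
\end{proof}

\subsection{Efficiency}

The next proposition completes the proof of Theorem~\ref{th:main}.

\begin{proposition}
$\CL_\eta$ is unanimous. If $x$ and $y$ are the outcomes of $\CL_\eta$ and $\OPS$ at the same profile, then for all $i$ and $o$,
\[
(1-\eta)\,y_i(o)\le x_i(o)\le(1-\eta)\,y_i(o)+\eta .
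\]
Moreover, $x$ can be implemented by a lottery that selects an $\sd$-efficient discrete assignment with probability at least $1-\eta$.
\end{proposition}

\begin{proof}
Both $\OPS$ and $\CL$ are unanimous, so their mixture is too. The inequalities hold because the entries of $\CL$ lie in $[0,1]$. For the last statement, use a decomposition of $y$ into discrete assignments with probability $1-\eta$, and a decomposition of the outcome of $\CL$ otherwise. Every assignment with positive weight in the first decomposition is $\sd$-efficient, since improving it would improve $y$.
\end{proof}

In particular, for any nonnegative additive utilities, every agent obtains at least a $1-\eta$ fraction of his expected utility under $\OPS$.

\section{Conclusions}

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
 & Uniform & $\RP$ & $\OPS$ & $\MPS$ & $\CL_\eta$\\
\midrule
$\sd$-efficiency & $-$ & $-$ & $+$ & $-$ & $-$\\
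unanimity & $-$ & $+$ & $+$ & $+$ & $+$\\
\midrule
$\sd$ envy-freeness & $+$ & $-$ & $+$ & $+$ & $+$\\
anonymity and neutrality & $+$ & $+$ & $+$ & $+$ & $+$\\
\midrule
$\dl$-strategyproofness & $+$ & $+$ & $-$ & $-^{*}$ & $+$\\
weak $\sd$-strategyproofness & $+$ & $+$ & $-$ & $-^{*}$ & $+$\\
\bottomrule
\end{tabular}
\caption{A plus means that the property holds for all $n,c\ge 2$, and a minus that it fails for some $n,c\ge2$. The first four columns follow Table~1 of \citet{Aziz14}, except for the starred entries, which are corrected by Theorem~\ref{th:mps}. The rule $\CL_\eta$ is entrywise within $\eta$ of the $\sd$-efficient rule $\OPS$.}
\label{tab:summary}
\end{table}

We showed that multi-unit eating does not restore the incentive properties that $\PS$ loses under multi-unit demands. The combination of properties for which it was recommended is nevertheless attainable for all $n,c\ge2$, and by rules arbitrarily close to $\OPS$. Table~\ref{tab:summary} compares the rules.

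We have not determined whether $\MPS$ is weak $\sd$-strategyproof in the four small cases excluded from Theorem~\ref{th:mps}(ii). Our efficiency guarantee is approximate, so it does not settle the question of \citet{Aziz14} whether exact ex post efficiency is compatible with $\sd$ envy-freeness and weak $\sd$-strategyproofness. Finally, the losses that deter manipulation under $\CL_\eta$ can be very small. This is irrelevant for the $\dl$ order, but it matters to expected-utility maximizers. It would be interesting to know the best degree of partial strategyproofness, in the sense of \citet{MeSe21}, that a unanimous and $\sd$ envy-free rule can achieve.

\end{document}
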